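# Stationarity of Generalized Autoregressive Moving Average Models of Arbitrary Order Without Invertibility

Claude

*Autonomous unpublished manuscript*

**Abstract**

A time series model specifies a steady state only if it has exactly one stationary distribution. For discrete-valued observation-driven models, uniqueness is usually proved by feeding the same observations to two copies of the mean recursion until they merge. This requires an invertible recursion.

We treat Generalized Autoregressive Moving Average (GARMA) models of any order without that requirement. We assume a stable deterministic skeleton, mild regularity of the integer-valued conditional distribution, and no moving-average unit root. First, we show that the stationary distributions of the perturbed model converge, as the perturbation vanishes, to an ergodic stationary distribution of the original model. Second, we show that the original model has no other stationary distribution, unless its moving-average coefficients lie in a Lebesgue-null set of non-invertible values. Such exceptions do occur. For the log and identity links we give explicit dense sets of coefficients that are not exceptions.

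**Keywords:** stationary; count time series; ergodic; non-invertible; entropy; entrance law.

## 1 Introduction

Long-run averages of a time series are interpreted as expectations under a stationary distribution. If a model has several such distributions, these averages depend on an unobserved initial state as well as on the parameters. For a linear ARMA model, a stable autoregressive polynomial excludes this possibility whatever the moving-average coefficients. We ask how far the same is true of the GARMA models of Benjamin et al. (2003), which extend ARMA models to counts and other non-Gaussian data.

With discrete observations the associated Markov chain is generally not φ-irreducible. The usual substitute is a coupling in which two chains emit identical observations, so that their difference follows the moving-average recursion. If the moving-average polynomial has a zero inside the unit disc, that difference grows exponentially and the method fails.

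We obtain two results for arbitrary orders $p$ and $q$. Theorem 3 gives existence, and gives uniqueness in the invertible case. For integer-valued models with no moving-average unit root it also identifies a canonical ergodic solution, which is the limit of the perturbed models. Theorem 5, the main result, says that for almost every vector of moving-average coefficients this is the only stationary solution. The zeros may lie on both sides of the unit circle.

The starting point is Woodard et al. (2011), whose results we cite by the numbering of the version dated March 30, 2011. Their Theorems 14 and 15 give existence and uniqueness for $p=q=1$. They leave open higher orders, uniqueness under the log link, ergodicity of the original model, and the interchange of the long-time and small-perturbation limits.

Douc et al. (2013) and Armillotta et al. (2022) proved ergodicity for wider first-order classes, and Doukhan et al. (2023) allowed random environments. At higher orders, Doukhan and Neumann (2019) use a semi-contraction condition, which here reads $\sum|\theta_j|<1$. The closest higher-order result is Theorem 4 of Sim et al. (2021) for the log-linear Poisson model. Their hypothesis implies both invertibility and our stability condition. For a first-order softplus model, Lu and Zhu (2026) obtain existence without invertibility, but assume it for uniqueness. We know of no earlier uniqueness theorem for non-invertible discrete-valued GARMA models of general order.

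Several ideas are borrowed:

- Deriving drift from a skeleton goes back to Chan and Tong (1985), and the coupling is that of Woodard et al. (2011).
- The canonical solution is an analogue of a Sinai–Ruelle–Bowen measure. We use Hopf's argument for its ergodicity; see Kifer (1988) for such measures as small-noise limits.
- Theorem 5 uses the decomposition into entrance laws (Dynkin, 1978) and a dichotomy between translation invariance and determinism. Similar dichotomies appear in Yor (1992), Benoist and Quint (2011), and Brown and Rodriguez Hertz (2017). Connectedness of the invariance group is obtained as in Katok and Spatzier (1996).
- The exceptional set is modeled on the exponential separation condition of Hochman (2014).

Section 2 sets up the model, and Section 3 shows that uniqueness can fail. Section 4 constructs the canonical solution. Section 5 proves that it is generically the only one.

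## 2 The GARMA Model as a Markov Chain

Let $X_n=g(\mu_n)$ be the conditional mean on the scale of the link $g$. Given the past, $Y_n$ has distribution $\psi_{X_n}$, and

$$X_n=\gamma+\sum_{j=1}^p\rho_j[h(Y_{n-j})-\gamma]+\sum_{j=1}^q\theta_j[h(Y_{n-j})-X_{n-j}]+\sigma\varepsilon_{n-1}.\tag{1}$$

Here $h(y)=g(y^*)$, and $\varepsilon_n$ is standard normal and independent of $Y_n$ and the past. The *original* model has $\sigma=0$, which is assumed unless stated otherwise. The *perturbed* model has $0<\sigma\le1$.

We use the three cases of Woodard et al. (2011), and attach a function $s$ to each.

- **Case 1:** $\mu\in\mathbb R$, $y^*=y$, and $s(x)=x$.
- **Case 2:** $\mu>0$, $y^*=\max(y,c)$ with $c>0$, and $s(x)=x^+$.
- **Case 3:** $\mu$ lies in a bounded open interval, $y^*$ is the truncation of $y$ to a compact subinterval, and $s(x)=0$.

The proofs use only the conditions on $\psi$, $h$ and $s$ listed below. They therefore also cover the log-linear model, in which $h(y)=\log(1+y)$ and $s(x)=x^+$.

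Put $\Phi(t)=1-\sum\rho_jt^j$ and $\Theta(t)=1+\sum\theta_jt^j$. Call $\Theta$ *invertible* if it has no zero in the closed unit disc, and *hyperbolic* if it has none on the unit circle.

Let $d=\max(p,q)$, set missing coefficients to zero, and let $b_j=\rho_j+\theta_j$. Define $Z_n\in\mathbb R^d$ by $Z_{n,1}=X_n$ and
$$Z_{n,i}=\sum_{j=i}^d[b_jh(Y_{n+i-1-j})-\theta_jX_{n+i-1-j}],\qquad i\ge2.$$
Then (1) becomes the Markov chain

$$Z_{n+1}=AZ_n+b\,h(Y_n)+[\gamma\Phi(1)+\sigma\varepsilon_n]e_1,\qquad (Az)_i=z_{i+1}-\theta_iz_1,\tag{2}$$

where $z_{d+1}=0$ and $e_1$ is the first coordinate vector. Stationary distributions of (2) correspond to strictly stationary solutions of (1).

Write $P$ for the transition kernel, $P_z$ for the law of the chain started at $z$, and $P_z^Y$ for the resulting law of $(Y_0,Y_1,\dots)$. Let $L_n=n^{-1}\sum_{k<n}\delta_{Z_k}$. Translation by $u$ is denoted $\tau_u$, the total variation distance is $\|\cdot\|$, and $C$ denotes constants that may change from line to line.

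### 2.1 Regularity Conditions

**(a)** Every solution of the skeleton recursion
$$x_n=\sum_j\rho_js(x_{n-j})+\sum_j\theta_j[s(x_{n-j})-x_{n-j}]$$
tends to zero.

**(b)** For some $\kappa\in(1,2]$, the function $\big(\int|h(y)-s(x)|^\kappa\psi_x(dy)\big)^{1/\kappa}$ is locally bounded and is $o(|x|)$ as $|x|\to\infty$.

**(c)** $\|\psi_x-\psi_{x'}\|\le Ce^{C(|x|+|x'|)}|x-x'|$.

**(d)** The $\psi_x$ have strictly positive mass functions $f(\cdot|x)$ on a common set $\mathcal Y\subset\mathbb Z$, on which $h$ is not constant. Moreover, $\sum_yf(y|x)\log(1+|y|)\le C(1+|x|)$ and
$$|\log f(y|x)-\log f(y|x')|\le C(1+|y|)^Ce^{C(|x|+|x'|)}|x-x'|.$$

In Case 1, condition (a) says that $\Phi$ has no zero in the closed unit disc. In Case 3 it says that $\Theta$ is invertible.

In Case 2 the skeleton is $x_n=\sum\rho_jx^+_{n-j}+\sum\theta_jx^-_{n-j}$, and (a) holds if

$$\begin{pmatrix}\sum\rho_j^+&\sum\theta_j^+\\ \sum\rho_j^-&\sum\theta_j^-\end{pmatrix}\quad\text{has spectral radius less than }1.\tag{3}$$

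Indeed, this matrix then maps some positive vector $(w_+,w_-)$ to at most $\beta(w_+,w_-)$, with $\beta<1$. So $\max(x_n^+/w_+,x_n^-/w_-)$ is at most $\beta$ times the largest of its previous $d$ values. In particular, (3) allows arbitrary $\theta_j\ge0$ when $\rho_j\ge0$ and $\sum\rho_j<1$.

The moment and link assumptions of Woodard et al. imply (b), as shown in Appendix A.1. Condition (c) is a local form of their Lipschitz condition. Their condition concerns the law of $h(Y_n)$, which is accommodated by regarding $h(Y_n)$ as the observation.

### 2.2 Drift and Coupling

Let $F(z)=Az+b\,s(z_1)$. The first coordinate of $F^n(z)$ follows the skeleton for $n\ge d$, and its recent values determine the other coordinates. Thus (a) gives $F^n(z)\to0$ for all $z$.

**Lemma 1.** *Assume (a)–(c). Uniformly in $\sigma\in[0,1]$, we have $\sup_nE_z|Z_n|^\kappa\le C(1+|z|^\kappa)$, and $\int|z|^\kappa d\pi\le C$ for every stationary $\pi$. Every nonempty closed set that the chain cannot leave carries a stationary distribution. If $\pi$ is the only stationary distribution, then $L_n\Rightarrow\pi$ almost surely from every initial state.*

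The nonzero eigenvalues of $A$ are the reciprocals of the zeros $\zeta$ of $\Theta$. The left eigenspace of $1/\zeta$ is spanned by $\ell_\zeta(z)=\sum_i\zeta^iz_i$.

For hyperbolic $\Theta$, write $\mathbb R^d=E^s\oplus E^u$ for the contracting and expanding subspaces of $A$, and $z^u$ for the $E^u$-component of $z$. The dimension $r$ of $E^u$ is the number of zeros of $\Theta$ inside the disc. Negative powers of $A$ are always taken on $E^u$.

Under (a), $\ell_\zeta b\ne0$ whenever $|\zeta|<1$, since otherwise $\ell_\zeta F^n(z)=\zeta^{-n}\ell_\zeta z$. Also $\ell_\zeta e_1\neq0$. A proper invariant subspace is annihilated by a left eigenvector, so $b^u$ and $e_1^u$ are cyclic vectors for $A$ on $E^u$.

**Lemma 2.** *Assume (a)–(c) and let $\Theta$ be hyperbolic.*

*(i) For each $R$, $\sup_{|z|\le R}\|P^Y_z-P^Y_{z+v}\|\to0$ as $v\to0$ in $E^s$.*

*(ii) There is a function $\omega$ with $\omega(0+)=0$ such that*
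$$\|(\tau_{A^{-n}u}\pi)P^n-\tau_u\pi\|\le\omega(|u|)$$
*for all $u\in E^u$, $n\ge1$, $\sigma\in[0,1]$ and stationary $\pi$.*

Both lemmas are proved in Appendix A.2.

## 3 An Integer-Valued Model with Many Stationary Distributions

Take Case 1 with the identity link. Let $\psi_x$ be the law of $\lfloor x+\xi+U\rfloor$, where $\xi$ is standard Laplace, $U$ is uniform on $(0,1)$, and the two are independent. This law has mean $x$ and central moments bounded in $x$. Its mass function is
$$f(y|x)=\tfrac12\int(1-|t|)^+e^{-|t+y-x|}\,dt,\qquad y\in\mathbb Z.$$
Hence $\log f$ is 1-Lipschitz in $x$, and (b)–(d) hold.

Let $p=q=1$, $\gamma=0$ and $|\rho|<1$, and let $\theta$ be a nonzero integer. Then $N_n=X_n/(\rho+\theta)$ satisfies

$$N_{n+1}=-\theta N_n+Y_n.\tag{4}$$

For each prime $k$ not dividing $\theta$, this chain cannot leave the closed set $k^{-1}\mathbb Z\setminus\mathbb Z$. These sets are disjoint, so Lemma 1 gives infinitely many stationary distributions.

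Theorem 15 of Woodard et al. is stated in Case 1 with no condition on $\theta$, although its proof uses $|\theta|<1$. The example shows that some condition is needed. The obstruction, however, is arithmetic: by Corollary 7 below, the same model with $\theta=3/2$ has exactly one stationary distribution.

## 4 Stationarity and the Limit of the Perturbed Model

Call a finite measure $\pi$ *smooth* if $\|\tau_u\pi-\pi\|\to0$ as $u\to0$ in $E^u$.

**Theorem 3.** *Let $p,q$ be arbitrary and assume (a)–(c).*

*(i) The GARMA model has a stationary distribution.*

*(ii) Suppose that $\Theta$ is invertible and that the laws of $h(Y)$ under the $\psi_x$ have a common support point. Then the stationary distribution is unique and ergodic.*

*(iii) Suppose that $\Theta$ is hyperbolic and (d) holds. Then there is exactly one smooth stationary distribution $\pi_0$. It is ergodic, and $L_n\Rightarrow\pi_0$ almost surely from Lebesgue-almost every initial state. If $\pi_\sigma$ are stationary distributions of the perturbed models, then $\pi_\sigma\Rightarrow\pi_0$ as $\sigma\to0$.*

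Part (i) uses (c) only to obtain the weak Feller property. Parts (i) and (ii) thus extend to all orders Theorem 14 of Woodard et al. and the case $|\theta|<1$ of their Theorem 15. For example, the binomial model with logit or probit link has a unique stationary solution whenever $\Theta$ is invertible.

### 4.1 Translating a Solution

Assume (a)–(d) and let $\Theta$ be hyperbolic. A displacement in $E^u$ dies out backward in time, which allows us to translate an entire past.

Let $\Omega$ be the set of paths $(z_k,y_k)_{k\in\mathbb Z}$ that obey (2) with $\sigma=0$ and satisfy $|z_k|+\log(1+|y_k|)=o(|k|)$ as $k\to-\infty$. Let $\mathcal F_m=\sigma(Z_k,Y_{k-1}:k\le m)$.

A *solution* is a probability $Q$ on $\Omega$ with $Q(Y_m=y|\mathcal F_m)=f(y|X_m)$ for all $m,y$. It is determined by the marginal laws of the $Z_m$. By Lemma 1 and (d), the two-sided path law $\mathbb P$ of any stationary distribution is a solution.

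For $u\in E^u$, let $\tau_u$ act on $\Omega$ by $(z_k,y_k)\mapsto(z_k+A^ku,y_k)$, and put
$$\Lambda_{n,m}(u)=\prod_{k=n}^{m-1}\frac{f(Y_k\,|\,X_k+(A^ku)_1)}{f(Y_k\,|\,X_k)}.$$
Summing over $Y_n,\dots,Y_{m-1}$ shows that, for bounded $\varphi$ and every solution $Q$,

$$P^{m-n}\varphi(Z_n+A^nu)=E_Q[\varphi(Z_m+A^mu)\Lambda_{n,m}(u)\,|\,\mathcal F_n].\tag{5}$$

**Proposition 4.** *As $n\to-\infty$, $\Lambda_{n,m}(u)$ converges to a positive limit $\Lambda_m(u)$ at every point of $\Omega$, locally uniformly in $u$. For every solution $Q$ the convergence also holds in $L^1(Q)$, and $u\mapsto\Lambda_m(u)$ is continuous in $L^1(Q)$. The formula*
$$E_{T_uQ}\Psi=E_Q[(\Psi\circ\tau_u)\Lambda_m(u)],\qquad\Psi\text{ bounded and }\mathcal F_m\text{-measurable},$$
*defines a solution $T_uQ$, and $T_uT_v=T_{u+v}$.*

This is proved in Appendix A.3.

### 4.2 Proof of Theorem 3

Part (i) is contained in Lemma 1.

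For (ii), let $w$ be the common support point. With positive probability, $h(Y_k)$ stays near $w$ for any prescribed finite time. Hence $z_*=(I-A)^{-1}(bw+\gamma\Phi(1)e_1)$ lies in the support of every stationary distribution.

Let $\pi,\pi'$ be ergodic. We can then choose $z,z'$ arbitrarily near $z_*$ with $P_z(L_n\Rightarrow\pi)=P_{z'}(L_n\Rightarrow\pi')=1$. Lemma 2(i) gives $\|P_z^Y-P_{z'}^Y\|<1$, so some observation sequence produces both limits. Along it the states differ by $A^n(z-z')\to0$, so $\pi=\pi'$. The ergodic decomposition finishes the proof of (ii).

For (iii), we use two elementary facts. Mixtures of smooth measures are smooth, by dominated convergence. A measure with a bounded density relative to a smooth measure is smooth, as one sees by approximating the density in $L^1$ by bounded uniformly continuous functions.

*Contracting directions.* Let $v\in E^s$, and let $G$ be a $P^Y_{z+v}$-null set. Every finite word has positive probability, so the section of $G$ after any word is null for the state reached from $z+v$. Therefore
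$$P^Y_z(G)\le E_z\|P^Y_{Z_n}-P^Y_{Z_n+A^nv}\|,$$
which tends to zero by Lemmas 1 and 2(i). Thus $P_z^Y$ and $P^Y_{z+v}$ are equivalent. Consequently, for bounded uniformly continuous $\varphi$ and Borel $W\subset\mathbb R$, the set
$$\mathcal B(\varphi,W)=\{z:P_z(\lim_n L_n\varphi\in W)=1\}$$
is invariant under translation by $E^s$.

*Expanding directions.* Let $\pi$ be smooth and stationary. Take expectations in (5) with $m=0$ and let $n\to-\infty$. Since $\|\tau_{A^nu}\pi-\pi\|\to0$, we obtain

$$\pi\varphi=E_{\mathbb P}[\varphi(Z_0+u)\Lambda_0(u)]\qquad\text{for all }u\in E^u\text{ and bounded }\varphi.\tag{6}$$

As $\Lambda_0(u)>0$, every $E^u$-translate of a set of full $\pi$-measure has full $\pi$-measure. By Fubini's theorem, an $E^s$-invariant Borel set of full $\pi$-measure therefore has a Lebesgue-null complement.

*Ergodicity and uniqueness.* Suppose that $\{\lim L_n\varphi>t\}$ had $\mathbb P$-probability strictly between 0 and 1. Invariant events of a stationary Markov chain are almost surely determined by $Z_0$. Conditioning on this event and on its complement therefore gives two stationary distributions with bounded densities relative to $\pi$, and both are smooth.

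The disjoint sets $\mathcal B(\varphi,(t,\infty))$ and $\mathcal B(\varphi,(-\infty,t])$ would then both have null complements, which is impossible. So every smooth stationary distribution is ergodic. They form a convex set, so there is at most one. Intersecting $\mathcal B(\varphi,\{\pi\varphi\})$ over a countable convergence-determining family gives the assertion about $L_n$.

*Existence and the limit $\sigma\to0$.* Fix $\sigma>0$ and $Z_0=z$. On the event that $Y_0,\dots,Y_{d-1}$ equals a given word, the law of $Z_d$ is dominated by a translate of the Gaussian law of $\sigma\sum_{k<d}\varepsilon_kA^ke_1$. The span of the $A^ke_1$ is $A$-invariant, so it contains $e_1^u$ and hence $E^u$. That Gaussian law is therefore smooth, and so is $\pi_\sigma=\pi_\sigma P^d$.

By Lemma 2(ii),
$$\|\tau_u\pi_\sigma-\pi_\sigma\|\le\omega(|u|)+\|\tau_{A^{-n}u}\pi_\sigma-\pi_\sigma\|\longrightarrow\omega(|u|)\qquad(n\to\infty).$$
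The $\pi_\sigma$ are tight by Lemma 1. Their weak limit points as $\sigma\to0$ are stationary for the original Feller chain, because the perturbation changes $P\varphi$ by $O(\sigma)$ uniformly when $\varphi$ is bounded and Lipschitz. These limit points are smooth, because total variation is weakly lower semicontinuous. Hence $\pi_0$ exists and is the only limit point. ∎

## 5 Uniqueness for the Original Model

We now rule out stationary distributions that are not smooth. Fix $a,a'\in\mathcal Y$ with $\delta=h(a)-h(a')\ne0$. Call a word $y_0\cdots y_{n-1}$ *$K$-tame* if
$$\sum_{j<k}\big[|h(y_j)|+\log(1+|y_j|)\big]\le Kk\qquad\text{for all }k\le n.$$
Let $\mathcal R(K,N)$ be the finite set of polynomials
$$R(t)=\sum_{j<n}[h(y_j)-h(y'_j)]t^j,\qquad1\le n\le N,$$
formed from two $K$-tame words with $y_0=a$ and $y_0'=a'$.

Let $\zeta_1,\dots,\zeta_r$ be the zeros of $\Theta$ inside the unit disc, with multiplicity, and let $\Theta_-(t)=\prod_i(t-\zeta_i)$. Define $D(R_0,\dots,R_{r-1})$ as the determinant of the coefficient matrix of the remainders of $t^iR_i(t)$ modulo $\Theta_-$. Equivalently, if $M$ has characteristic polynomial $\Theta_-$ and cyclic vector $v$, then

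$$\det\big(M^iR_i(M)v\big)_{i<r}=D(R_0,\dots,R_{r-1})\det(M^iv)_{i<r}.\tag{7}$$

When $r=1$, $D$ is simply $R_0(\zeta_1)$.

**Definition.** A hyperbolic $\Theta$ is *resonant* if $r\ge1$ and, for some $K$,
$$\liminf_{N\to\infty}\frac1N\log\min_{R_i\in\mathcal R(K,N)}|D(R_0,\dots,R_{r-1})|=-\infty.$$

For given $\mathcal Y$ and $h$, resonance does not depend on $\gamma$, the $\rho_j$ or $f$.

**Theorem 5.** *Let $p,q$ be arbitrary, assume (a)–(d), and let $\Theta$ be hyperbolic and not resonant. Then $\pi_0$ is the only stationary distribution of the GARMA model. The stationary process $\{(X_n,Y_n)\}$ is ergodic, and $L_n\Rightarrow\pi_0$ almost surely from every initial state.*

*The set of $(\theta_1,\dots,\theta_q)\in\mathbb R^q$ for which $\Theta$ is resonant or not hyperbolic has Lebesgue measure zero.*

For the two most common links we can also name coefficients for which uniqueness holds.

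**Corollary 6.** *Let $Y_n$ be conditionally Poisson, or negative binomial with fixed size, with the log link. Let $y^*=y+1$, or $y^*=\max(y,c)$ with $c$ rational. Assume (a), for instance through (3), and let $\Theta$ be hyperbolic. The conclusions of Theorem 5 hold in each of the following situations:*

*(i) $\Theta$ is not resonant, which includes every invertible $\Theta$ and almost every other one;*

*(ii) $\zeta_1,\dots,\zeta_r$ are algebraic and no ratio $\zeta_i/\zeta_j$ with $i\neq j$ is a root of unity.*

For example, (ii) applies to $\Theta(t)=1+3t+t^2$ and to $\Theta(t)=1+t+2t^2$, with any $\rho_j\ge0$ of sum less than one.

**Corollary 7.** *Take Case 1 with the identity link and $\mathcal Y=\mathbb Z$. Assume (b)–(d), let $\Phi$ have no zero in the closed unit disc, and let $\Theta$ be hyperbolic with rational coefficients. The conclusions of Theorem 5 hold if some prime divides the denominator of $\theta_q$ to a higher power than it divides those of $1,\theta_1,\dots,\theta_{q-1}$.*

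*For $q=1$ and rational $|\theta_1|>1$, the stationary distribution is unique if and only if $\theta_1$ is not an integer.*

The corollaries are proved in Appendices A.7 and A.8.

Three questions are not settled here. We do not treat moving-average unit roots. We do not claim that (a) is necessary for existence. We also do not determine which resonant polynomials actually give non-uniqueness; for the log link there may be none.

### 5.1 Proof of Theorem 5

Let $\pi$ be an ergodic stationary distribution, with path law $\mathbb P$, and let $S$ be the left shift on $\Omega$. Write $\mathrm{Ent}$ for Shannon entropy and $I$ for mutual information.

The first step finds a random subspace $H$ of directions along which the solution is translation invariant. Transverse to $H\oplus E^s$, the state has very little entropy.

**Proposition 8.** *There are a shift-invariant σ-field $\mathcal G\subset\bigcap_n\mathcal F_n$ and a $\mathcal G$-measurable random linear subspace $H\subset E^u$, with $H\circ S=AH$ almost surely, such that the following hold.*

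*(i) If $H=E^u$ almost surely, then $\pi$ is smooth.*

*(ii) Let $\eta:\mathbb R^d\to\mathbb C$ be a $\mathcal G$-measurable linear map, with norm bounded by a constant, that vanishes on $H\oplus E^s$. Let $J_m=\lfloor e^m\eta Z_0\rfloor$, with real and imaginary parts rounded separately. Then $\mathrm{Ent}(J_m|\mathcal G)=o(m)$.*

So little entropy forces different words to lead to almost the same value of $\eta Z_0$.

**Proposition 9.** *If $H\ne E^u$ almost surely, then $\Theta$ is resonant.*

**Proposition 10.** *The resonant coefficient vectors form a Lebesgue-null set.*

Propositions 8–10 are proved in Appendices A.4–A.6.

By ergodicity, $\dim H$ is almost surely constant. If $\Theta$ is not resonant, Propositions 9 and 8(i) show that $\pi$ is smooth, so $\pi=\pi_0$ by Theorem 3(iii). The ergodic decomposition gives uniqueness, and Lemma 1 gives convergence from every initial state. The last assertion follows from Proposition 10, since the non-hyperbolic coefficient vectors also form a null set. ∎

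## A Appendix: Proofs

### A.1 Verification of the Regularity Conditions

Woodard et al. assume $EY=\mu$ and $E|Y-\mu|^k\le C(1+|\mu|^l)$ for some $k>2$ and $0\le l<k-1$. Their link is an increasing bijection. It is concave on $\mathbb R^+$ in Cases 1 and 2, and convex on $\mathbb R^-$ in Case 1.

In Case 3, $h$ is bounded and (b) is immediate. In the other cases $|h(y)|\le C(1+|y|)$, so the quantity in (b) is bounded while $\mu$ is bounded. By symmetry it remains to consider $\mu\to\infty$.

Put $c=0$ in Case 1. Concavity gives
$$|g(\max(Y,c))-x|\le\frac{x-g(c)}{\mu-c}\,|Y-\mu|,$$
and the right side is $o(x)$ in $L^2$. In Case 1 there is an additional term of size at most $C(1+Y^-)$. It is bounded in $L^\kappa$ for $\kappa=\min(2,k-l)$, because $E(Y^-)^\kappa\le\mu^{\kappa-k}E|Y-\mu|^k$. This proves (b), in particular for the Poisson model.

The negative binomial distribution with size $\nu$ violates their moment condition, but it satisfies (b) under the log link. For $\mu\ge1$, Markov's inequality gives $\Pr(1+Y>t\mu)\le2/t$. For $t\mu\ge1$,
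$$\Pr(1+Y\le t\mu)\le e\,E\,e^{-Y/(t\mu)}\le e(2\nu t)^\nu,$$
and this probability is zero for $t\mu<1$. Thus $\log(1+Y)-x$ has uniformly exponential tails for $x\ge0$. For $x<0$ the moments of $Y$ are bounded. Finally, $\log(1+y)-\log\max(y,c)$ is bounded.

For both distributions with the log link, $|\partial_x\log f(y|x)|\le y+e^x$ and $E\log(1+Y)\le\log(1+e^x)$. These bounds give (c) and (d).

### A.2 Proof of Lemmas 1 and 2

The map $F$ is Lipschitz and positively homogeneous. By (a) and compactness of the unit sphere, there is $N$ such that every $z$ satisfies $|F^n(z)|\le|z|/2$ for some $1\le n\le N$. Iteration gives $|F^n(z)|\le C2^{-n/N}|z|$.

Choose $m$ with $|F^m(z)|\le|z|/2$ for all $z$, and set $V(z)=\sum_{k<m}|F^k(z)|$. Then $V$ is Lipschitz, $|z|\le V(z)\le C|z|$, and $V(F(z))\le V(z)-|z|/2$. By (2), (b) and Minkowski's inequality,
$$(E_zV(Z_1)^\kappa)^{1/\kappa}\le V(z)-|z|/4+C.$$
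Hence $PV\le\beta V+C$ and $PV^\kappa\le\beta V^\kappa+C$ for some $\beta<1$.

Iterating gives the first moment bound. For stationary $\pi$, use $\pi(V^\kappa\wedge R)\le\pi((\beta^nV^\kappa+C)\wedge R)$, and let $n$ and then $R$ tend to infinity.

By (c) the chain is weak Feller. So limit points of the tight sequence $n^{-1}\sum_{k<n}P^k(z,\cdot)$ are stationary, and they are carried by any closed absorbing set containing $z$.

For the last assertion we follow Breiman (1960). The martingale strong law gives
$$n^{-1}\sum_{k<n}[\varphi(Z_{k+1})-P\varphi(Z_k)]\to0$$
almost surely, both for bounded $\varphi$ and for $\varphi=V$, since the increments are bounded in $L^\kappa$. The choice $\varphi=V$ shows that $L_nV$ is almost surely bounded. A countable determining family of bounded continuous $\varphi$ shows that every limit point of $L_n$ is stationary. This proves Lemma 1.

For Lemma 2, run chains from $Z_0$ and $Z_0+v$ with the same perturbations, coupling the observations maximally at each step. Until the observations disagree, the states differ by $A^kv$. Put $\Delta_k=\|\psi_{X_k}-\psi_{X_k+(A^kv)_1}\|$.

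The probability that the first disagreement occurs at a time $k$ with $\sum_{j\le k}\Delta_j\le\epsilon$ is at most
$$E\sum_k\Delta_k\mathbf 1\Big\{\sum_{j\le k}\Delta_j\le\epsilon\Big\}\le\epsilon.$$
Thus, for $n\le\infty$,

$$\Pr(\text{disagreement before time }n)\le\epsilon+\Pr\Big(\sum_{k<n}\Delta_k>\epsilon\Big).\tag{8}$$

Let $|u|,|v|\le1$. By (c) there is $\alpha>0$ such that $\Delta_k\le C|v|e^{C|X_k|-\alpha k}$ in part (i). In part (ii), where the initial displacement is $A^{-n}u$, we have $\Delta_k\le C|u|e^{C|X_k|-\alpha(n-k)}$.

If $\sup_jE|\xi_j|^\kappa\le C$, then
$$\Pr(C|\xi_j|>K+\alpha j/2\text{ for some }j)\le C\sum_j(K+\alpha j/2)^{-\kappa}\to0\qquad(K\to\infty).$$
So $\sum_je^{C|\xi_j|-\alpha j}$ is bounded in probability, uniformly over such sequences. Lemma 1 and (8) now give both parts. ∎

### A.3 Proof of Proposition 4

By (d), for bounded $u$ and $k\le0$, the logarithm of the $k$th factor is bounded in absolute value by $C(1+|Y_k|)^Ce^{C|X_k|}|A^ku|$. This is summable on $\Omega$, which gives the locally uniform convergence and the positivity.

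By (5), $E_Q[\Lambda_{n,m}(u)|\mathcal F_n]=1$. Hence, for $n'<n$,
$$E_Q|\Lambda_{n',m}(u)-\Lambda_{n,m}(u)|=E_Q|\Lambda_{n',n}(u)-1|.$$
The right side is twice the mean total variation distance between the laws of $Y_{n'},\dots,Y_{n-1}$ started from $Z_{n'}$ and from $Z_{n'}+A^{n'}u$. By (8) it is at most
$$2\epsilon+2Q\Big(\sum_{k<n}\|\psi_{X_k}-\psi_{X_k+(A^ku)_1}\|>\epsilon\Big).$$
The series converges on $\Omega$ by (c), so the last probability vanishes as $n\to-\infty$. This proves $L^1$ convergence, and hence $E_Q\Lambda_m(u)=1$. Scheffé's lemma gives continuity in $u$.

The sequence $\Lambda_m(u)$ is a martingale in $m$. Weighting by it changes the conditional mass function of $Y_m$ to $f(\cdot|X_m+(A^mu)_1)$. So we may define $T_uQ$ on $\mathcal F_0$ by the stated formula and run the chain forward. The result is a solution that satisfies the formula for all $m$. The group property follows from $\Lambda_m(u+v)=\Lambda_m(v)\cdot\Lambda_m(u)\circ\tau_v$. ∎

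### A.4 Proof of Proposition 8

Let $Q^w$, $w\in\Omega$, be a regular conditional distribution of $\mathbb P$ given $\bigcap_n\mathcal F_n$. This σ-field is contained in each $\mathcal F_m$, so $Q^w$ is almost surely a solution. By stationarity, $Q^{Sw}=S_*Q^w$ almost surely. Let $\mathcal G$ be generated by $w\mapsto Q^w$, and set
$$H(w)=\{u\in E^u:T_uQ^w=Q^w\}.$$
By Proposition 4, $H$ is a closed subgroup. It is a $\mathcal G$-measurable random set, being the common zero set of countably many functions that are continuous in $u$ and $\mathcal G$-measurable in $w$. Since $S\tau_u=\tau_{Au}S$, we have $H\circ S=AH$.

Let $H^0$ be the largest linear subspace of $H$. A closed subgroup of $E^u$ is discrete modulo this subspace, so
$$\varrho(H)=\inf\{|u|:u\in H\setminus H^0\}$$
lies in $(0,\infty]$. Now $\varrho(A^nH)\to\infty$, while $\varrho(A^nH)$ has the same law as $\varrho(H)$. Hence $\varrho(H)=\infty$, and $H$ is a subspace.

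If $H=E^u$ almost surely, integrating $T_uQ^w=Q^w$ over $w$ gives (6). Then $\|\tau_u\pi-\pi\|\le E|\Lambda_0(u)-1|\to0$ as $u\to0$, which proves (i).

For (ii), fix a countable measure-determining family of continuous functions $\varphi:\mathbb R^d\to[0,1]$ that is closed under $\varphi\mapsto1-\varphi$. We claim that for almost every $w$, *simultaneously for all* $u\in E^u$, all $m$ and all such $\varphi$,

$$\lim_{n\to-\infty}P^{m-n}\varphi(Z_n(w)+A^nu)=E_{T_uQ^w}\varphi(Z_m).\tag{9}$$

For a ball $O$ from a countable base of $E^u$ and an integer $N\le m$, define the integrable variable
$$\xi_{O,N}=\inf_{u\in O,\ n\le N}\varphi(Z_m+A^mu)\Lambda_{n,m}(u).$$
By (5) and the Feller property, almost surely
$$P^{m-n}\varphi(Z_n+A^nu)\ge E[\xi_{O,N}|\mathcal F_n]\qquad\text{for all }u\in O,\ n\le N.$$
By reverse martingale convergence, the right side tends to $E_{Q^w}\xi_{O,N}$. Only countably many null sets have been discarded so far.

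Given $u$, let $O$ shrink to $u$ and let $N\to-\infty$. By Proposition 4, $\xi_{O,N}$ increases everywhere on $\Omega$ to $\varphi(Z_m+A^mu)\Lambda_m(u)$. So the lower limit in (9) is at least the right side. The same bound for $1-\varphi$ proves (9).

Now draw $w,w'$, each with law $\mathbb P$, conditionally independently given $Q^w$ and the past $Y_{<0}$. The differences $d_n=Z_n(w')-Z_n(w)$ satisfy $d_{n+1}=Ad_n$ for $n<0$, and $|d_n|=o(|n|)$. Their $E^s$-components must therefore vanish, so $d_n=A^nu$ with $u=d_0\in E^u$.

Apply (9) to $w$ with this $u$, and to $w'$ with displacement zero. The left sides coincide, so $T_uQ^w=Q^{w'}=Q^w$. Thus $u\in H$, and $\eta Z_0$ takes the same value at $w$ and $w'$. It follows that $\eta Z_0$ is almost surely determined by $\mathcal G$ and $Y_{<0}$.

The future also determines $\eta Z_0$, because
$$Z_0^u=A^{-k}Z_k^u-\sum_{j<k}A^{-j-1}[b\,h(Y_j)+\gamma\Phi(1)e_1]^u.$$
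Choose $k=O(m)$ so that $A^{-k}$ has norm at most $e^{-m}$. Then $J_m$ is within $C(1+|Z_k|)$ of a lattice point determined by $\mathcal G$ and $Y_{0:k-1}$. Lemma 1 therefore gives $\mathrm{Ent}(J_m|\mathcal G,Y_{0:k-1})\le C$. Consequently
$$\mathrm{Ent}(J_m|\mathcal G)\le C+I(Y_{<0};Y_{0:k-1}|\mathcal G)
=C+\sum_{j<k}\big[\mathrm{Ent}(Y_0|\mathcal G,Y_{-j:-1})-\mathrm{Ent}(Y_0|\mathcal G,Y_{<0})\big].$$
Since $E\log(1+|Y_0|)<\infty$, the entropy of $Y_0$ is finite. The summands thus tend to zero, and the sum is $o(m)$. ∎

### A.5 Proof of Proposition 9

Choose a $\mathcal G$-measurable real functional $\eta$ that vanishes on $H\oplus E^s$ and has norm one on $E^u$. For $t<0$ let $\iota_t=I(Y_t;J_m|\mathcal F_t)$. Since $\mathcal F_{t+1}=\mathcal F_t\vee\sigma(Y_t)$, the sum telescopes:
$$\sum_{t<0}\iota_t\le\mathrm{Ent}(J_m|\mathcal G)=o(m).$$
Choose $N=N(m)\to\infty$ with $N=o(m)$ and $\mathrm{Ent}(J_m|\mathcal G)=o(N)$. There is then $n=n(m)\in[r,N]$ such that $\iota_{-n}+\dots+\iota_{-n+r-1}\to0$.

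Consider $t=-n+i$ with $0\le i<r$. Let $\nu_t$ be the law of $J_m$ given $\mathcal F_t$, and let $\nu_{t,y}$ be its law given also $Y_t=y$. Pinsker's inequality gives
$$2E\big[f(y|X_t)\|\nu_{t,y}-\nu_t\|^2\big]\le\iota_t,$$
and the maximal ergodic inequality gives
$$E\big[f(y|X_t)\Pr(Y_t\cdots Y_{-1}\text{ is not }K\text{-tame}\,|\,\mathcal F_t,Y_t=y)\big]\le C/K.$$

The variable $f(y|X_t)$ is positive, and its law does not depend on $t$. We can therefore fix $K$ so that, for all large $m$, the following event has positive probability. For all $r$ values of $t$ and both $y\in\{a,a'\}$, we have $\|\nu_{t,y}-\nu_t\|<1/8$, and the conditional probability of not being tame is below $1/4$.

Fix an outcome in this event, which also fixes $\eta$. For each $t$, consider the values of $J_m$ reached from $Z_t$ by tame words starting with $a$. They have $\nu_t$-measure above $5/8$, and the same holds for $a'$. So some value is reached by a word of each kind.

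Let $R_i\in\mathcal R(K,N)$ be the polynomial of these two words. By (2), the $E^u$-components of their endpoints differ by
$$v_i=A^{n-1}A^{-i}R_i(A^{-1})b^u.$$
We have $|\eta v_i|\le e^{-m}$ and $|v_i|\le e^{CN}$, so $|\det(v_0,\dots,v_{r-1})|\le e^{CN-m}$.

On $E^u$, the map $A^{-1}$ has characteristic polynomial $\Theta_-$ and cyclic vector $b^u$, and $|\det A|>1$. Hence (7) gives $|D(R_0,\dots,R_{r-1})|\le e^{CN-m}$. Since $m/N\to\infty$, $\Theta$ is resonant. ∎

### A.6 Proof of Proposition 10

Fix $\Theta$ and consider the dilates $\Theta(t/\lambda)$, $\lambda>0$. Finitely many are not hyperbolic. On each remaining interval of $\lambda$, the zeros inside the disc are $\lambda\zeta_1,\dots,\lambda\zeta_r$ for fixed $\zeta_i$. We may assume $r\ge1$, and then $\lambda<\lambda_*=1/\max|\zeta_i|$.

Let $M$ be the companion matrix of $\prod(t-\zeta_i)$, with cyclic vector $v$. Applying (7) to $\lambda M$ shows that a tuple $(R_i)$ has determinant
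$$D(\lambda)=\frac{\det(M^iR_i(\lambda M)v)_{i<r}}{\det(M^iv)_{i<r}}.$$
This is a polynomial in $\lambda$ with $D(0)=\delta^r$. The $j$th coefficient of $R_i$ has absolute value at most $2K(j+1)$. So, for fixed $K$, the polynomials $D$ are bounded on compact subsets of the complex disc $|\lambda|<\lambda_*$, uniformly in $N$.

Fix $\lambda_0<\lambda_1<\lambda_2<\lambda_*$. By Jensen's formula, each $D$ has at most $k$ zeros in $|\lambda|\le\lambda_1$, with $k\ge1$ independent of $N$. Divide out the corresponding linear factors. The quotient is uniformly bounded on $|\lambda|\le\lambda_2$ by the maximum principle. It is bounded away from zero at the origin and has no zero in $|\lambda|\le\lambda_1$. Harnack's inequality then bounds it away from zero on $|\lambda|\le\lambda_0$.

Thus, for small $\epsilon$, the set $\{\lambda\le\lambda_0:|D(\lambda)|\le\epsilon\}$ has length at most $C\epsilon^{1/k}$.

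There are at most $e^{2Kn}\big(\sum_{y\in\mathbb Z}(1+|y|)^{-2}\big)^n$ tame words of length $n$, and hence at most $e^{CN}$ tuples. Take $\epsilon=e^{-BN}$ with $B$ large and apply the Borel–Cantelli lemma. A countable union over $K$ and $\lambda_0$ shows that almost no dilate is resonant.

The resonant set is Borel, and each dilation $(\theta_j)\mapsto(\lambda^{-j}\theta_j)$ is an invertible linear map. Fubini's theorem in $(\lambda,\theta)$ therefore shows that the resonant set is null. ∎

### A.7 Proof of Corollary 6

Conditions (b)–(d) were checked in Appendix A.1, so (i) follows from Theorem 5. For (ii), by Section 5.1 it suffices to derive a contradiction from $H\ne E^u$.

We use Baker's theorem (Baker, 1975, Theorems 2.1 and 3.1) in the following form. Given distinct primes $p_1,\dots,p_k$ and a number field, there is $C$ such that
$$\Big|\sum_j\beta_j\log p_j\Big|\ge T^{-C}$$
whenever $T\ge2$ and the $\beta_j$ lie in the field, have heights at most $T$, and are not all zero.

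*Reduction to one zero.* The $\zeta_j$ are distinct, so the $\ell_{\zeta_j}$ form a basis of the complex functionals vanishing on $E^s$. Write the annihilator of $H\oplus E^s$ in reduced row echelon form in this basis. Its first row is
$$\eta=\ell_{\zeta_i}+\sum_{j>i}\alpha_j\ell_{\zeta_j}.$$
Since $H\circ S=AH$, the index $i$ is shift-invariant and $\alpha_j\circ S=(\zeta_j/\zeta_i)\alpha_j$. By stationarity, $\alpha_j=0$ unless $|\zeta_j|=|\zeta_i|$, and we keep only those indices. By ergodicity, $i$ and the $|\alpha_j|$ are constant. So Proposition 8(ii) applies to $\eta$. Write $\zeta=\zeta_i$.

The law of $(\alpha_j)$ is invariant under the closed subgroup of the torus generated by $(\zeta_j/\zeta)_j$. No coordinate of this generator is a root of unity, so the identity component projects onto every coordinate circle. It therefore contains a circle $t\mapsto(t^{k_j})_j$, $|t|=1$, with all $k_j\neq0$.

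Along this circle, $\eta v$ is a Laurent polynomial of bounded degree with constant term $\ell_\zeta v$. Factoring it into linear terms gives constants $C,c_0>0$ such that, for every fixed $v$,

$$\Pr(|\eta v|<\epsilon|\ell_\zeta v|)\le C\epsilon^{c_0}.\tag{10}$$

If no index $j$ remains, (10) is trivial.

*A second sum with small entropy.* Let $\chi(y)$ be the exponent of 2 in the rational number $y^*$, and put $U_n=\sum_{k<n}\zeta^k\chi(Y_k)$. Fix an integer $B$. Consider two words of length $n$ whose letters above $B$ agree in both position and value. Started from the same state, their endpoints differ by
$$v=\sum_{k<n}[h(y_k)-h(y_k')]A^{n-1-k}b.$$
There are at most $(B+1)^{2n}$ such vectors. By (10), there are events $G_n\in\mathcal G$ with $\Pr(G_n)\to1$ on which all of them satisfy $|\eta v|\ge e^{-Cn}|\ell_\zeta v|$.

Now $\zeta^{n-1}\ell_\zeta v/\ell_\zeta b$ is a linear form in the logarithms of a fixed finite set of primes, with coefficients in $\mathbb Q(\zeta)$ of height $e^{O(n)}$. The coefficient of $\log2$ is the difference between the values of $U_n$ on the two words. If it is nonzero, Baker's theorem gives $|\eta v|\ge e^{-Cn}$ on $G_n$.

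Take $m=C_Bn$ with $C_B$ a large integer. On $G_n$, the variable $U_n\circ S^{-n}$ is then determined by $\mathcal F_{-n}$, by $J_m$, and by the letters above $B$ together with their positions. Hence
$$\mathrm{Ent}(U_n|\mathcal F_0)\le\mathrm{Ent}(J_m|\mathcal G)+n\,\mathrm{Ent}(Y_0\mathbf 1_{\{Y_0>B\}})+n\Pr(G_n^c)\log(B+1).$$
Divide by $n$, and let $n$ and then $B$ tend to infinity. This gives $\mathrm{Ent}(U_n|\mathcal F_0)=o(n)$.

*The contradiction.* By the chain rule and stationarity,
$$\mathrm{Ent}(U_n|\mathcal F_0)=\sum_{j=1}^nI(Y_0;U_j|\mathcal F_0).$$
So the summands tend to zero along a subsequence. Since $U_j\to U_\infty$ almost surely, Pinsker's inequality shows that $U_\infty$ is independent of $Y_0$ given $\mathcal F_0$.

Put $\Gamma(z)=E_zU_\infty$. By (d) and Lemma 1, $|\Gamma(z)|\le C(1+|z|)$. The conditional independence gives
$$\Gamma(Z_0)=\chi(Y_0)+\zeta\,\Gamma(Z_1)\qquad\text{almost surely}.$$
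As $f>0$, there is a state $z$ from which this identity holds along every finite word.

From $z$, apply the two letters with $y^*=2^k$ and $y^*=2^k+1$. The resulting states have norm $O(k)$ and are at distance $O(2^{-k})$. Their values of $\Gamma$ differ by $k/|\zeta|$ in modulus.

Continue from both states with one common word of length $n$. By Lemma 1, this word can be chosen so that the first endpoint has norm at most $Ck$, with $C$ independent of $n$ and $k$. The endpoints are at distance at most $C_n2^{-k}$, so
$$k|\zeta|^{-n-1}\le Ck+C_n2^{-k}.$$
Dividing by $k$ and letting $k\to\infty$ gives $|\zeta|^{-n-1}\le C$ for all $n$, which is false. ∎

### A.8 Proof of Corollary 7

Take $a=1$ and $a'=0$. Then $D$ is a polynomial in $\zeta_1,\dots,\zeta_r$ with integer coefficients. It has degree $O(N)$, constant term 1, and coefficients whose absolute values sum to $e^{O(N)}$.

Extend the non-Archimedean absolute value $|\cdot|_*$ of the given prime to the splitting field of $\Theta$. By hypothesis, $|\theta_q|_*$ exceeds 1 and every other $|\theta_j|_*$. If $|t|_*\ge1$, the term $\theta_qt^q$ strictly dominates in $\Theta(t)$, so $\Theta(t)\ne0$. Thus every $|\zeta_i|_*<1$, and $|D|_*=1$. In particular $D\ne0$.

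Multiply $D$ by an integer of size $e^{O(N)}$ to obtain an algebraic integer. Its conjugates have size $e^{O(N)}$, and their product is a nonzero integer. Hence $|D|\ge e^{-CN}$, so $\Theta$ is not resonant and Theorem 5 applies. For $q=1$ this covers every rational $\theta_1\notin\mathbb Z$.

Finally, let $q=1$ and let $\theta_1$ be an integer with $|\theta_1|\ge2$. Put $\zeta=-1/\theta_1$. After adding a suitable constant, $N_n=\ell_\zeta Z_n/\ell_\zeta b$ satisfies (4). The argument of Section 3 then gives infinitely many stationary distributions. ∎
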